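# One Price, Many Bandits: Occupation-Oblivious Pricing When Runtimes Depend on Budgets and Demands

Claude

*Autonomous unpublished manuscript*

***Abstract*—An occupation-oblivious cloud charges a job for the instances it requests, however long it runs. The original analysis of this scheme treats runtime as unrelated to budget and demand. We determine the cost of learning when they may be dependent. There are $C$ instances, jobs request at most $D$ of them, arrivals are Poisson over a horizon $T$, runtimes lie between 1 and a constant, and per-instance budgets lie on a finite grid in $[0,1]$. Under polynomially heavy load, with a polynomially fine grid and $T$ at least logarithmic in $D\ge2$, every mechanism has regret $\Omega(\min\{CT,(DCT)^{2/3}\})-3C$ against the best static unit price. This holds even if it knows both the budget–demand distribution and the runtime distribution. The cause is fragmentation, which lets one price select jobs of one exact size. We also give a computationally inefficient mechanism with regret $\tilde O((DCT)^{2/3}+C\sqrt{DT})$ at every load. In the regime of the lower bound, the two results match up to logarithmic factors when $T\ge C^2/D$ or $D=C$.**

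## I. INTRODUCTION

Owners of machine learning jobs rarely know how long training will take, and many would prefer to pay a sum fixed in advance. Zhang, Wu, Huang and Li [1] proposed such a service. The provider posts a unit price, multiplies it by the number of instances requested, and runs the job to completion. For one instance type with capacity $C$, horizon $T$, $n$ users and normalized budgets, they state a regret bound of

$$O\big((CT\log n)^{2/3}+\sqrt{n\log n}\big)\tag{1}$$

against the best static price, under caps on runtimes and demands.

Their algorithm estimates the budget–demand distribution and the runtime distribution separately. Under a flat fee, however, the price also determines *which* jobs come, and those may be unusually long or short. This raises a question:

*If runtimes may depend on budgets and demands, how hard is it to compete with a single static price?*

One might expect little change, since the benchmark is still one number. If jobs take about $D$ instances, there are about $CT/D$ sales worth $D$ each. Classical pricing bounds [2][3] then suggest regret $D^{1/3}(CT)^{2/3}$. We show that the worst case is larger by a factor $D^{1/3}$. Our contributions, all in the model of Sec. III, are as follows.

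▷ We construct heavily loaded markets that force regret $\Omega(\min\{CT,(DCT)^{2/3}\})-3C$ on every mechanism (Theorem 1). This is the cost of solving $\Theta(D)$ unrelated pricing problems. The provider may see demands, price dynamically, and know both distributions that [1] sets out to learn.

▷ We show that even dependence on demand alone forces regret $\Omega(\min\{CT,D\sqrt{CT}\})-3C$ in such markets, for $D\ge256$. When $D=C$, either kind of dependence keeps regret linear up to horizons of order $C$.

▷ We give a mechanism with regret $\tilde O((DCT)^{2/3}+C\sqrt{DT})$ for arbitrary dependence and bounded runtimes (Theorem 2). It allows any $D\le C$ and depends on $n$ only logarithmically. Its planning step is not efficient. Its purpose is to show that the lower bound is tight when $T\ge C^2/D$ or $D=C$.

## II. RELATED WORK

The exponent $2/3$ in posted pricing goes back to Kleinberg and Leighton [2]. Babaioff *et al.* [3] obtain regret $O((k\log n)^{2/3})$ for $k$ non-reusable items. Zhou *et al.* [4] study online pricing jointly with the placement of distributed learning jobs. These works and [1] are the closest to ours.

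Reusable resources have also been studied under other information models. Jia *et al.* [5] obtain $\tilde O(\sqrt T)$ regret with unknown price-dependent arrival and service rates. Zhang and Cheung [6] allow rewards, demands and durations to be correlated. Their provider sees each arrival's mean outcomes, and their guarantee loses a fraction $\tilde O(\sqrt{D/C})$ of the optimum. Boodaghians *et al.* [7] allow correlated values and lengths on one server, with prices quoted by length. Emek *et al.* [8] prove regret lower bounds for stateful pricing with adversarial valuations. We know of no earlier bound for i.i.d. users in which the number of job sizes increases the regret against a single price.

**Borrowed techniques.** Our lower bound ends with the change-of-measure argument of [9], applied to a perturbation of adjacent budget levels in the spirit of [2]. Our mechanism uses adaptive discretization [10], optimistic planning in epochs [11], and the independence of sequential ranks that underlies conformal prediction [12]. The new ingredients are the size-selecting dynamics of Lemma 1 and the use of ranks to drive a virtual cloud whose law is known exactly.

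## III. PROBLEM MODEL

Instance types do not interact in [1], so we consider one type with $C$ instances, initially free. Users arrive on $[0,T)$ as a Poisson process of rate $n/T$, where $n\ge1$ and $T$ is an integer. This is a continuous-time version of the slotted arrivals of [1].

User $i$ has a per-instance budget $u_i\in\mathcal P=\{0,1/Q,\dots,1\}$, a demand or *size* $d_i\in\{1,\dots,D\}$ with $D\le C$, and a runtime $\tau_i\in[1,L]$. Here $L\ge2$ is an integer constant, so time is measured in units of the shortest possible runtime. The triples $(u_i,d_i,\tau_i)$ are i.i.d. with an arbitrary unknown joint law.

The provider knows $C,D,T,n,Q,L$, and sees $d_i$ when user $i$ arrives. If $d_i$ instances are free, it may post a unit price $p_i\ge0$ or decline. The user buys if $p_i\le u_i$. It then pays $p_id_i$ and holds $d_i$ instances for time $\tau_i$, without preemption. The provider observes purchases and completions.

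Let $Rev(p)$ be the expected profit from offering $p$ to every job that fits. The regret of a mechanism $\mathcal A$ is

$$Regret=\max_{p\ge0}Rev(p)-E[Rev(\mathcal A)].$$

The maximum is attained in $\mathcal P$. The notation $\tilde O$ hides powers of $\log(2nCTQ)$, and constants may depend on $L$.

The *volume* of a set of jobs is the sum of their sizes. Jobs admitted during $[t,t+1)$ all run simultaneously, which gives the following fact.

**Fact 1.** *The volume admitted in any interval $[t,t+1)$ is at most $C$.*

## IV. HARD MARKETS FOR PROFIT MAXIMIZATION

### A. Design Rationale

Two obstacles stand in the way of a large lower bound. First, a static price accepts everyone above a threshold, so a good group of users is diluted by all richer groups. Second, dynamic prices can outperform static ones [13], and this gain could pay for learning.

We remove the first obstacle with a *ratchet*. Suppose a large job leaves a full cloud. Its hole is taken by a large job of at most the same size, and any leftover space is plugged by jobs of size one. Holes therefore shrink, until they fit only the smallest large size that is willing to pay. If budgets increase with size, the price selects that size.

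We remove the second obstacle by giving all offers, except a hidden one, the same mean runtime and nearly the same price. The static price keeps the cloud almost full, so dynamic control has almost nothing to gain.

### B. Construction

Let $D\ge2$, $k=\lfloor C/D\rfloor$ and $N=4kT$. Call the $M=\lceil D/2\rceil$ sizes in $(D/2,D]$ *large*. By Fact 1, at most $2CT/D\le N$ large jobs are admitted.

Let $G_\delta$ be the law that is uniform on $[1,\frac32]$ with probability $\frac12+\delta$, and uniform on $[\frac32,2]$ otherwise. Its density is at most 2 and its mean is $(3-\delta)/2$.

For a large absolute constant $A$, put $\rho=A(C\ln D+DT)$ and define $\lambda$ by $n/T=\rho+2M\lambda$. Fix an integer $J\ge1$. In the *base market* every runtime has law $G_0$, and there are two kinds of users:

- *Fillers* have size 1 and budget 1, and arrive at rate $\rho$.
- For each large $x$ and $1\le j\le2J$, users of *level* $(x,j)$ have size $x$ and arrive at rate $\lambda/J$. Their per-instance budget is $u(x,j)=1-(2J(D-x)+j-1)/Q$.

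We use two families of perturbations. Each member has a price $p^*$, a parameter $\delta$, and a set of sales called *hits*.

**Family (a).** Let $J=128\lceil(N/M)^{1/3}\rceil$. Choose a large $x^*$ and $J\le j^*<2J$. Give level $(x^*,j^*)$ the law $G_{1/2}$ and level $(x^*,j^*+1)$ the law $G_{-1/2}$. Put $p^*=u(x^*,j^*)$ and $\delta=1/(2j^*)$. A hit is a sale of size $x^*$ at a price in $(p^*-1/Q,p^*]$.

**Family (b),** for $D\ge256$. Let $J=1$ and $\delta=\frac1{256}\min\{1,\sqrt{M/N}\}$. Choose a large $x^*$ and give both its levels the law $G_\delta$. Put $p^*=u(x^*,2)$. A hit is any sale of size $x^*$.

In both families, given the past and the posted price, the runtime of a sale has law $G_\delta$ if it is a hit and $G_0$ otherwise.

We assume, for a sufficiently large absolute constant $c_1$,

$$T\ge c_1\ln D,\qquad Q\ge c_1CT^2,\qquad n\ge c_1DT^2(C\ln D+DT).\tag{2}$$

Then $\lambda\ge AT\rho$. Since $JM=O(CT)$, all budgets are at least $1-1/T$.

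### C. Lower Bound

**Lemma 1 (Ratchet).** *In any perturbed market, under the static price $p^*$:*

*(i) the expected idle instance-time in $[0,T)$ is at most $C$;*

*(ii) the expected number of hits is at least $kT/8$.*

*Proof.* Call a user with $u\ge p^*$ a *buyer*. Buyers of size $x^*$ arrive at a rate $\lambda^*\ge\lambda$, and buyers of each greater size at rate $2\lambda$. The only other buyers are fillers. For convenience, let arrivals continue after $T$.

(i) While some instance is free, fillers are admitted at rate $\rho$. By Fact 1, the expected time spent in this condition is at most $C/\rho$ in any unit interval, conditionally on the past. Likewise, the expected time in $[0,T)$ with at least $D$ free instances is at most $CT/\lambda$. The expected idle instance-time is therefore at most $DCT/\rho+C^2T/\lambda\le C$.

(ii) Suppose a large job of size $x$ is admitted at time $t_0$ and leaves at time $t$. Its departure is *clean* if the cloud is full just before $t$. The first job admitted after $t$ is its *successor*, provided that this job is large, arrives before $t+1$, and no other departure intervenes.

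Condition on the history up to the admission, excluding this job's runtime. Consider a modified run in which that runtime is 2. The two runs agree before $t$. Moreover, $t$ is independent of the modified run and has density at most 2. Applying the first estimate in (i) to the modified run on $[t_0+1,t_0+2)$ gives

$$\Pr[\text{departure not clean}]\le2C/\rho.\tag{3}$$

Let $t+\xi$ be the arrival time of the next buyer of size $x^*$. A successor exists unless $\xi\ge1$, a filler arrives before $t+\xi$, or another job running at $t$ leaves by $t+\xi$. The first two events have probabilities at most $1/\lambda$ and $\rho/\lambda$.

For the third event, note that every job running at $t$ was admitted in the modified run during $[t_0-1,t_0+2)$. That run admits at most $3C$ jobs in this interval. Let $f_1,f_2,\dots$ be their departure times. Conditioning on the past at $t$, and then integrating over $t$, bounds the probability by

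$$E\sum_i\mathbb 1\{f_i\ge t\}e^{-\lambda(f_i-t)}\le6C/\lambda.$$

Hence

$$\Pr[\text{no successor}]\le(1+\rho+6C)/\lambda\le2/(AT).\tag{4}$$

After a clean departure, exactly $x$ instances are free. The successor, if there is one, is then the first buyer after $t$ whose size $x'$ lies in $[x^*,x]$. Writing $\Delta=x-x^*$, that buyer satisfies

$$E[x'-x^*]=\frac{\lambda\Delta(\Delta+1)}{2\lambda\Delta+\lambda^*}\le\frac23\Delta.\tag{5}$$

The first $k$ buyers are all admitted. Each of them that is large and arrives before time 1 starts a *chain* of successors, whose members we number $0,1,\dots$. The chains are disjoint, because no departure occurs before time 1 and a job succeeds at most one other job.

Fix one of these $k$ buyers. Let $b=\lceil\log_{3/2}(8D)\rceil$ and $b\le g<\lfloor T/3\rfloor$. Member $g$, if it exists, is admitted before time $1+3g\le T$. For large $A$, it is a hit unless one of three events occurs:

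- It does not exist. By (4), this has probability at most $\rho/\lambda+k/\lambda+2g/(AT)\le1/4$.
- One of its $b$ immediate predecessors has an unclean departure. By (3), this has probability at most $2bC/\rho\le1/8$.
- Those departures are all clean, but its size exceeds $x^*$. By (5) and Markov's inequality, this has probability at most $D(2/3)^b\le1/8$.

The expected number of hits is thus at least $k(\lfloor T/3\rfloor-b)/2\ge kT/8$. □

**Lemma 2.** *For every mechanism, each family contains a market in which the mechanism makes at most $kT/16$ hits in expectation.*

*Proof.* We may help the mechanism by revealing each runtime at admission. The family has $K\ge128$ members, where $K=MJ$ in (a) and $K=M$ in (b). A sale is a hit for at most one member. Hence some member has a hit count $S$ with $E_0S\le N/K$, where $E_0$ refers to the base market.

Arrival times, sizes and purchase decisions have the same conditional laws in this member and in the base market. Only the runtimes of hits differ. By the chain rule, the relative entropy between the two laws of the observations is

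$$E_0[S]\,\mathrm{KL}(G_0\|G_\delta)=-\tfrac12E_0[S]\ln(1-4\delta^2)\le4\delta^2N/K.$$

In both families $2\delta^2N/K\le128^{-2}$. Since $S\le N$, Pinsker's inequality gives

$$ES\le N/K+N\sqrt{2\delta^2N/K}\le N/64=kT/16.\qquad\square$$

**Theorem 1 (Lower Bound).** *There is an absolute constant $c>0$ such that, for $2\le D\le C$ and under (2), the following hold for every mechanism.*

*(a) Some market of family (a) forces $Regret\ge c\min\{CT,(DCT)^{2/3}\}-3C$. All markets of this family share the same law of $(u,d)$ and the same law of $(d,\tau)$.*

*(b) If $D\ge256$, some market in which runtime and budget are independent given the demand forces $Regret\ge c\min\{CT,D\sqrt{CT}\}-3C$.*

*Proof.* Take the market from Lemma 2. For any policy with hit count $S$, summing conditional mean runtimes over its sales gives

$$E\sum d_i=\tfrac23E\sum d_i\tau_i+\tfrac\delta3x^*ES.$$

The mechanism earns at most $\sum d_i$, and $\sum d_i\tau_i\le C(T+2)$.

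The price $p^*\ge1-1/T$ earns at least $\sum d_i-C$. By Lemma 1(i), its sales satisfy $E\sum d_i\tau_i\ge C(T-1)$.

Lemmas 1(ii) and 2, together with $x^*k\ge C/4$, now give

$$Regret\ge\frac\delta3x^*\cdot\frac{kT}{16}-3C\ge\frac{\delta CT}{192}-3C.$$

Finally, $N/M\le8CT/D^2$. So $\delta=\Omega(\min\{1,(D^2/(CT))^{1/3}\})$ in (a), and $\delta=\Omega(\min\{1,D/\sqrt{CT}\})$ in (b). The laws in (a) agree because $G_{1/2}$ and $G_{-1/2}$ average to $G_0$. □

**Discussions.** Take $D=T=\sqrt C$ and the least $n$ allowed by (2). The demand cap $D\le(C\log n)^{2/3}T^{-1/3}$ of [1] holds. With $T$ in our time units, expression (1) is $\tilde O(C^{5/4})$, whereas Theorem 1 gives $\Omega(C^{4/3})$. So (1) does not carry over to our model. Theorem 1 makes no claim about runtimes that are independent of budgets and demands.

Some limit on the precision of budgets is needed for any upper bound. The following is a needle-in-a-haystack argument of the kind used in [14].

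**Proposition 1.** *If $C=D=1$, $n\ge100T$ and $Q\ge10^4e^n$, every mechanism has regret at least $T/4-2$ in some market.*

*Proof.* Draw $w$ uniformly from $\mathcal P\cap[0.99,1]$. Let $(u,\tau)$ be $(w,1)$ or $(w-1/Q,2)$ with equal probability. Price $w$ sells at rate at least 50 while the instance is free, so it earns at least $0.99T/1.02\ge0.97T$.

Fix the mechanism's coins and the arrival times and runtimes of the $n'$ users who arrive. Until it posts a price in $(w-1/Q,w]$, the mechanism follows a binary decision tree with fewer than $2^{n'}$ offers. So it ever posts such a price with probability at most $100E[2^{n'}]/Q\le0.01$. Earlier sales have mean runtime $3/2$. Its expected profit is therefore at most $\frac23(T+2)+0.01T$. □

## V. PRICING MECHANISM

### A. Design Rationale

As the ratchet shows, profit can depend on the fine timing of departures. We therefore avoid planning directly with an estimated runtime law. Instead, we plan for a *virtual cloud* whose law is known exactly, and whose jobs outlast the real ones. Each virtual runtime is computed from the rank of the real runtime among earlier ones. A reward bonus compensates for this pessimism.

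Put

$$\epsilon=\max\{(D^2/(CT))^{1/3},(D/T)^{1/2}\},\qquad h=1/\lceil n^2CT\rceil,\qquad\Lambda=c_2\ln(2nCTQ),$$

where $c_2$ is a large constant. Our target is regret $\tilde O(\epsilon CT)$, which is trivial unless $\epsilon\le1/8$. We assume this from now on.

**The round model.** Divide time into *ticks* of length $h$, each consisting of rounds $x=1,\dots,D$. In round $x$, if $x$ instances are free, a policy may address a price $p\in\mathcal P$ to the first size-$x$ user of the tick. It does so without knowing whether that user exists.

The *outcome* $Y$ is 0 if there is no sale. Otherwise $Y$ is the number of ticks that the job touches, and its instances are released after the last of them. Thus $Y=0$ or $1/h\le Y\le\bar Y:=(L+1)/h$, and Fact 1 still holds. Policies observe sales and releases. By Poisson splitting, the users of different rounds are independent.

For $0\le y<\bar Y$, let $s_{x,p}(y)=\Pr[Y>y]$. For $p\le p'$,

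$$0\le s_{x,p}(y)-s_{x,p'}(y)\le s_{x,p}(0)-s_{x,p'}(0).\tag{6}$$

### B. Pricing Mechanism

**Cells and blocks.** For each size $x$, partition $\mathcal P$ into $O(1/\epsilon)$ *cells* of consecutive prices, each of diameter at most $\epsilon$. To *pull* a cell with endpoints $p^-\le p^+$ is to post one of the two, chosen by a fair coin. Write $\alpha=s_{x,p^+}$ and $\beta=s_{x,p^-}$. The outcome of a pull has tail $s=(\alpha+\beta)/2$.

The pulls of a cell are grouped into *blocks* of lengths $1,2,4,\dots$. Using only the last finished block, let $\hat\alpha(y)$ be twice the frequency of the event $\{Y>y,\ \text{coin}=+\}$. Define $\hat\beta$ likewise for the other side of the coin, and let $\hat s=(\hat\alpha+\hat\beta)/2$. If no block has finished, put $\hat s=0$.

For the $j$-th pull of the current block, define

$$\eta_j=\frac{18\Lambda}{\epsilon j},\qquad\kappa_j=\eta_j+\frac{\epsilon x}D\hat s(0),\qquad\hat R_j=xp^-\hat s(0)+c_3\Lambda D\kappa_j,$$

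where $c_3$ is a large constant. We call $\hat R_j$ the *reward* of the pull.

**Virtual jobs.** Let $\mathrm{rk}_j$ be the rank of $Y_j$ among the outcomes $Y_1,\dots,Y_j$ of the current block. The largest has rank 1, and ties are broken by i.i.d. continuous tags. With a fresh uniform $\omega_j\in(0,1)$, put $U_j=(\mathrm{rk}_j-\omega_j)/j$. Define $\tilde Y_j\in\{0,\dots,\bar Y\}$ by

$$\tilde Y_j>y\iff U_j\le\tilde s_j(y):=\min\{1,(1+\epsilon)\hat s(y)+\eta_j\}\qquad(y<\bar Y).\tag{7}$$

The pull holds $x$ of the $C$ virtual instances for $\tilde Y_j$ ticks. It is allowed only if $x$ virtual instances are free. Since $\tilde s_j$ is constant for $y<1/h$, Fact 1 also holds for virtual jobs.

**Planning.** An *epoch* starts with both clouds empty. It stops when a block finishes or time $T$ is reached. Its duration $\sigma$ is $h$ times the number of ticks begun.

The *planning model* is the virtual cloud for one epoch, with the current estimates and pull counts. In it, each pull has a fresh outcome with tail $\tilde s_j$, observed as time passes. We choose a policy that maximizes

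$$\big(E[\text{total reward}]+(L+2)C\big)\big/E[\sigma].\tag{8}$$

There are finitely many deterministic policies, and no mixture of them has a larger ratio than the best one.

> **Algorithm 1: Rank-Based Pricing**
>
> Repeat until time $T$:
> 1. Compute a policy maximizing (8).
> 2. Run it for one epoch, generating virtual outcomes by (7).
> 3. Decline all users for the rest of the tick and for a further time $L+1$.
> 4. If a block of length $m$ has just finished, update its cell's estimates and put $r(y)=2\epsilon\hat s(y)+\kappa_{2m}$.
> 5. If that cell has $p^-<p^+$ and $\hat\beta(y)-\hat\alpha(y)>2r(y)$ for some $y$, replace it by its two halves, which start without data.

In real time, when a size-$x$ user arrives, the algorithm executes the earlier rounds of that tick as rounds without a user, and then executes round $x$. Remaining rounds are executed at the end of the tick. The algorithm stops selling for good if two users arrive in one tick, or if it detects that some $\tilde Y_j<Y_j$.

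## VI. THEORETICAL ANALYSIS

We analyze the *ideal run*: Algorithm 1 in the round model, with virtual jobs evolving by (7), no check on real capacity, and no early stop. The proof has three parts. We (1) control the estimates and the number of blocks, (2) relate the virtual cloud to the real one, and (3) show that the plan is optimistic.

### (1) Estimates and number of blocks

For each $y$, consider the event $\{Y>y\}$ and its intersections with the two sides of the coin. Call a block *accurate* if, for all these events and every prefix of length $j$, the frequency $\hat f$ and the probability $f$ satisfy

$$\big|\sqrt{\hat f}-\sqrt f\big|\le\sqrt{\Lambda/j}.$$

Each inequality fails with probability at most $2e^{-\Lambda}$, by the Chernoff bound and $\mathrm{KL}(\hat f\|f)\ge(\sqrt{\hat f}-\sqrt f)^2$. There are at most $2D(Q+1)$ possible cells, each pulled at most $T/h$ times. For large $c_2$, the event $\mathcal E$ that all blocks are accurate thus satisfies $\Pr[\mathcal E^c]\le h/(C^2T)$.

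An epoch is *valid* if all blocks finished before it are accurate.

**Lemma 3.** *At most $B=O(\Lambda^4D/\epsilon)$ blocks are begun in valid epochs. In a valid epoch, if the next pull of a cell has index $j$, then every price $p$ in the cell satisfies*

$$|s_{x,p}(y)-\hat s(y)|\le4\epsilon\hat s(y)+2\kappa_j\quad\text{for all }y.\tag{9}$$

*Proof.* Without a finished block, $\kappa_1\ge1$ and (9) is trivial. Otherwise, accuracy of a block of length $m$ gives $|f-\hat f|\le\epsilon\hat f+2\Lambda/(\epsilon m)$. Hence

$$|\alpha-\hat\alpha|+|\beta-\hat\beta|\le2\epsilon\hat s+\eta_{2m}\le r.\tag{10}$$

If the cell is not split, then $\beta-\alpha\le3r$. Since $\alpha\le s_{x,p}\le\beta$, we get $|s_{x,p}-\hat s|\le\frac32r+\frac12r$. This proves (9), because $j\le2m$.

If the cell is split, then (10) and (6) give $\beta(0)-\alpha(0)>\kappa_{2m}$. Put $\nu=h/T\le\eta_{2m}$. By (10), $\alpha(0)+\nu\le2(\hat s(0)+\eta_{2m})$. Therefore

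$$\beta(0)+\nu\ge\Big(1+\frac{\epsilon x}{2D}\Big)(\alpha(0)+\nu).$$

The function $p\mapsto s_{x,p}(0)+\nu$ is monotone with values in $[\nu,2]$. Cells with the same job size and splitting depth are disjoint, so $O(\Lambda D/(\epsilon x))$ of them are split. There are $O(\Lambda)$ depths and $O(\Lambda)$ blocks per cell. Summing over $x$ gives $B$. □

### (2) Virtual and real clouds

**Lemma 4.** *(i) Condition on the contents of all finished blocks and on all values $U_j$ used so far. Then the next epoch of the ideal run follows the planning model exactly.*

*(ii) On $\mathcal E$, every pull has $\tilde Y_j\ge Y_j$. If also no tick contains two arrivals, Algorithm 1 is feasible and reproduces the ideal run.*

*Proof.* (i) Each pull has a fresh outcome. The run therefore has the same law as if each possible block had its own i.i.d. sequence of coins, outcomes and tags, drawn in advance.

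Within a block, rank sequences are in bijection with orderings, and all orderings are equally likely. So the $\mathrm{rk}_j$ are independent and uniform on $\{1,\dots,j\}$, and the $U_j$ are i.i.d. uniform.

The decisions of the ideal run depend on an unfinished block only through its used $U_j$. Under the conditioning, the unused $U_j$ thus remain i.i.d. uniform. By (7), each pull has a fresh virtual outcome with tail $\tilde s_j$.

(ii) In a first block, $\tilde Y_1=\bar Y$. Otherwise $j\le2m$, where $m$ is the length of the previous block. Suppose $Y_j>y$. Then $U_j$ is at most the frequency $\hat f$ of $\{Y>y\}$ among the first $j$ pulls. Accuracy of both blocks gives $\sqrt{\hat f}\le\sqrt{\hat s(y)}+3\sqrt{\Lambda/j}$. Squaring gives $\hat f\le(1+\epsilon)\hat s(y)+\eta_j$, so $\tilde Y_j>y$.

Real occupancy therefore never exceeds virtual occupancy. The virtual state is also known in time. While a real job runs, so does its virtual job. When the real job ends, each earlier outcome in its block is either known or known to be larger, because it began in an earlier tick. So $\mathrm{rk}_j$ and $\tilde Y_j$ can be computed at that moment. If $Y_j=0$, they can be computed at once. □

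### (3) Optimism of the plan

Let $W(t)$ be the optimal expected profit in the round model over horizon $t$, among all policies that know the market. Occupied instances never help, so $W$ is subadditive. Put $\gamma=\lim W(t)/t=\inf W(t)/t\le C$. Repeating an optimal policy with pauses of length $L+1$ shows that

$$\gamma t\le W(t)\le\gamma t+(L+1)C.\tag{11}$$

**Lemma 5.** *In a valid epoch, the maximum of (8) is at least $\gamma$.*

*Proof.* It suffices to exhibit one policy for the planning model, and this policy may use the true market. It simulates a policy $\pi^*$ attaining $W(T)$ on an initially empty *imaginary* cloud.

Suppose $\pi^*$ posts $p$ for size $x$. If $x$ does not fit in the virtual cloud, call the round *blocked*. We then give $\pi^*$ a fresh outcome $Y^*$ with tail $s_{x,p}$. Otherwise call the round *open*, and pull the cell containing $p$ with probability $\theta=(1-4\epsilon)/(1+\epsilon)$.

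*Coupling in an open round.* Let $Z$ be the virtual outcome, with $Z=0$ if we do not pull. By (9), its tail $z=\theta\tilde s_j$ satisfies $z\le s_{x,p}+3\kappa_j$. Draw an independent $H\in\{0,\dots,\bar Y\}$ with

$$\Pr[H>y]=(1-3\kappa_j/z(y))^+\qquad(y<\bar Y).$$

Then $\min\{Z,H\}$ has tail $(z-3\kappa_j)^+\le s_{x,p}$, and its value is known once that many ticks have passed. At that moment, use the monotone coupling to draw $Y^*\ge\min\{Z,H\}$ with marginal tail $s_{x,p}$. Thus $\pi^*$ receives outcomes with the correct law, and receives them in time.

Call the pull an *overrun* if $Z>Y^*$. This requires $H<Z$. With $z(\bar Y)=0$, and using $\kappa_j\ge h/T$,

$$\Pr[H<Z]=\sum_{y<\bar Y}\big(z(y)-z(y+1)\big)\min\Big\{1,\frac{3\kappa_j}{z(y)}\Big\}\le\int_0^1\min\Big\{1,\frac{3\kappa_j}w\Big\}dw=O(\Lambda\kappa_j).\tag{12}$$

*Blocked rounds.* Partition time into unit intervals. Suppose $\pi^*$ sells volume $V>0$ in the blocked rounds of one interval. Consider the moment just before the last such sale, and let $x$ be its size.

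That job fits in the imaginary cloud but not in the virtual one, so virtual occupancy exceeds imaginary occupancy. Each running virtual job that is not an overrun has a running imaginary counterpart from an open round. In addition, the imaginary cloud holds volume at least $V-x$ from blocked rounds.

So if $q$ overruns are running, then $V-x<Dq$. Hence $q\ge1$ and $V\le2Dq$. An overrun meets at most $L+2$ intervals. The total profit of $\pi^*$ in blocked rounds is therefore at most $2(L+2)D$ times the number of overruns.

*Open rounds.* By (9), $p\le p^-+\epsilon$ and $\epsilon x\hat s(0)\le D\kappa_j$, the expected profit of $\pi^*$ in an open round is at most $xp^-\hat s(0)+7D\kappa_j$. By (12), the expected overrun charge adds $O(\Lambda D\kappa_j)$.

Our expected reward in the round is $\theta\hat R_j$, where $\theta\ge\max\{4/9,1-5\epsilon\}$. For large $c_3$, this covers both terms. So our expected total reward is at least the expected profit of $\pi^*$ up to the end of the epoch.

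Afterwards, $\pi^*$ can earn at most $C$ in the rest of that tick. In later ticks it earns at most $W(T-\sigma)$ in conditional expectation. By (11),

$$E[\text{total reward}]\ge W(T)-C-E[W(T-\sigma)]\ge\gamma E[\sigma]-(L+2)C.\qquad\square$$

**Theorem 2 (Regret).** *In every market of Sec. III, Algorithm 1 has*

$$Regret=\tilde O\big((DCT)^{2/3}+C\sqrt{DT}\big).$$

*The same bound holds against the dynamic optimum $W(T)$ of the round model.*

*Proof.* Consider the event that some user arrives in a tick in which another user arrives or would finish. Its probability is at most $2n^2h/T\le2/(CT)$. Outside this event, a static price makes the same sales in continuous time and in the round model. Hence $\max_pRev(p)\le W(T)+2$.

Let $\Pi$ be the profit of the ideal run. It is always at most $D^2T/h$, and it is at most $CT$ on $\mathcal E$. By Lemma 4(ii), $E[Rev(\mathcal A)]\ge E[\Pi]-3$.

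All sums below run over pulls in valid epochs. There are at most $B+1$ such epochs. On $\mathcal E$, their durations total at least $T-(L+1)(B+1)$. Validity is determined by the conditioning in Lemma 4(i), so Lemmas 4(i) and 5, with (11), give

$$E\sum\hat R_j\ge\gamma T-O(CB)\ge W(T)-O(CB).$$

Given the entire past, a pull earns at least $xp^-s(0)$ in expectation. By (9), this is at least $\hat R_j-O(\Lambda D\kappa_j)$. Moreover,

$$E\sum D\kappa_j\le D\,E\sum\eta_j+\epsilon\,E\sum x\tilde s_j(0)\le O(DB\Lambda^2/\epsilon)+\epsilon CT.$$

The last step uses that $E\sum x\tilde s_j(0)$ is the expected virtual volume admitted, which is at most $CT$. Altogether,

$$W(T)-E[Rev(\mathcal A)]=\tilde O\big(CD/\epsilon+D^2/\epsilon^2+\epsilon CT\big).$$

By the choice of $\epsilon$, each term is at most $\epsilon CT=\max\{(DCT)^{2/3},C\sqrt{DT}\}$. □

**Corollary 1 (Minimax Regret).** *Let $D\ge2$ and assume (2). The best worst-case regret over all mechanisms is*

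- *$\tilde\Theta\big((DCT)^{2/3}\big)$ if $T\ge C^2/D$;*
- *$\tilde\Theta\big(\min\{CT,C^{4/3}T^{2/3}\}\big)$ if $D=C$.*

*Proof.* If $T\ge C^2/D$, then $C\sqrt{DT}\le(DCT)^{2/3}\le CT$, and Theorems 1(a) and 2 match. If $D=C$ and $T<C$, Theorem 1(a) matches the trivial upper bound $CT$. In both cases the main term is at least $C\sqrt T$, which absorbs $3C$ when $c_1$ is large. □

## VII. CONCLUSION

When runtimes depend on budgets and demands, fragmentation can turn a static price into a selector of job sizes. In heavily loaded markets with bounded runtimes, competing with that one price costs $\tilde\Theta((DCT)^{2/3})$ over long horizons. Up to logarithmic factors, this is also the cost of competing with the optimal dynamic policy of the round model. Three questions remain open: whether the term $C\sqrt{DT}$ can be removed, what the rate is at loads below (2), and whether the upper bound can be attained in polynomial time.
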